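\documentclass[11pt,twoside,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{On the Minimax Distortion of Bandlimited Spatiotemporal Field Sampling with Location and Time Unaware Mobile Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile sensor takes about $n$ noisy samples of a field of spatial bandwidth $b$, without recording where or when they were taken. The field obeys a known linear partial differential equation with constant coefficients, which is stable and has simple characteristic roots. For renewal sampling with bounded spacings and a known total duration, Salgia and Kumar stated that least squares has mean squared error at most $C'/n$, with an unspecified constant. This paper determines when such a bound is possible and what the best constant is. If two modes coincide along the mean path of the sensor, no estimate is consistent. In the absence of this resonance, $n$ times the minimax distortion converges to an explicit constant. It is attained by a two-stage estimate that uses the bounds on the spacings and on the noise variance.

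The joint dependence on $b$ and $n$ is then found for equations of first order in time and order $d\ge2$ in space that are stable and non-resonant at all frequencies. For odd $d$, the minimax distortion of a sensor that knows $n$ but has no clock is of order $\min\{1,b^{d+1}/n\}$. For undamped equations and large $b$, the asymptotic constant of least squares is instead at least of order $b^{2d}$. For even $d$, the minimax distortion is $\min\{1,e^{\kappa_db}/n\}$ up to powers of $b$, with an explicit $\kappa_d$ that depends only on $d$. For diffusion, $\kappa_2\approx4.82$.
\end{abstract}

\section{Introduction}

A mobile sensor is cheaper if it carries neither a positioning device nor a clock. Its readings then form an ordered list with no coordinates attached. When the field evolves during the survey, errors in position and in time both accumulate along the path, and the governing partial differential equation (PDE) decides how much harm they do.

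Salgia and Kumar \cite{SK} introduced this problem for bandlimited fields governed by a linear PDE with constant coefficients. They fit the field by least squares on a uniform space-time grid. Their Theorem~1 states that the mean squared error is at most $C'/n$, where $n$ is the average sampling density. It gives no lower bound, and it does not quantify how $C'$ depends on the bandwidth or on the PDE. Its proof also treats the design matrix as well conditioned, which needs an additional hypothesis.

This paper has two main results. Theorem~\ref{thm:const} covers every PDE allowed in \cite{SK}. It shows that an error of $O(1/n)$ is achievable if and only if the PDE is \emph{non-resonant}, meaning that its modes remain distinct along the mean path of the sensor. In that case it gives the exact asymptotic minimax constant and an estimate that attains it.

Theorem~\ref{thm:band} holds for all $n$ and all bandwidths $b$. It concerns equations of first order in time and order $d\ge2$ in space that are stable and non-resonant at all frequencies. For a sensor that knows $n$ but has no clock, the minimax distortion is
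\[
\Theta\big(\min\{1,b^{d+1}/n\}\big)\quad\text{for odd }d,\qquad
b^{O(1)}\min\{1,e^{\kappa_db}/n\}\quad\text{for even }d.
\]
For undamped equations of odd order, this improves the asymptotic constant of least squares by a factor of order at least $b^{d-1}$ when $b$ is large. The gain comes from estimating mode $k$ mainly from the first $O(n|k|^{1-d})$ samples, before the timing error has grown. The model of \cite{SK} also reveals the total duration of the survey. This does not change the rates, except possibly for odd $d$ with frequency-independent damping. In that case the lower bound proved here loses a logarithmic factor and requires $n\ge Cb^{2d-2}$.

\emph{Prior Art}: Kumar \cite{Kumar} proved an $O(1/n)$ bound for static fields, using exchangeability of the spacings. He also remarked that the location errors resemble a Brownian bridge and that an estimate might exploit this. Theorem~\ref{thm:const} carries out that suggestion for evolving fields. Autoregressive spacings \cite{SKar} and distribution learning \cite{Pai} have also been studied. The closest result to ours remains that of \cite{SK}.

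With known coordinates, observation of dispersive equations from a moving point was studied by Jaming and Komornik \cite{JK} and by Wang and Wang \cite{WW}. The resonance obstruction already appears in those works. Our handling of the low modes adapts a device of Haraux \cite{Haraux}. Biorthogonal families, and the products that govern their norms, are classical tools for parabolic equations \cite{Schwartz,FR}. The converse in Theorem~\ref{thm:const} follows Le Cam's method of Gaussian approximation \cite{LeCam}. Efficient estimation in a related linear Gaussian model with small noise is treated in \cite{KZ}.

\emph{Notation}: We write $j=\sqrt{-1}$, $\br{k}=\max\{1,|k|\}$ and $k\vee l=\max\{\br k,\br l\}$. The identity is $I$, and $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm. Subscripts $x$ and $t$ denote partial derivatives. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Constants never depend on $n$, on the field or on the unknown distributions. In Section~\ref{sub:band} and Appendices B--D they do not depend on $b$ either.

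\section{Field, Sampling and Noise Model, Distortion Criteria}

\subsection{Field Model}

Let $p$ and $q$ be known real polynomials, with $\deg p=m\ge1$. The field is a real solution of
\begin{equation}\label{pde}
p(\partial_t)g=q(\partial_x)g,\qquad g(x,t)=\sum_{|k|\le b}a_k(t)e^{j2\pi kx}.
\end{equation}
As in \cite{SK}, for each $|k|\le b$ the roots $r_1(k),\dots,r_m(k)$ of $p(r)=q(j2\pi k)$ are distinct and have non-positive real parts. The real solutions form a space $\mathcal V_b$ of dimension $m(2b+1)$, spanned by the real and imaginary parts of the modes $\exp(r_i(k)t+j2\pi kx)$. The field class is
\[
\mathcal G_b=\{g\in\mathcal V_b:\ |g(x,t)|\le1\text{ for all }x\in\mathbb R,\ t\ge0\}.
\]
It is compact and convex, and has non-empty interior.

On the line $x=t=u$, a mode equals $e^{z_i(k)u}$, where $z_i(k)=r_i(k)+j2\pi k$. The PDE is \emph{resonant at bandwidth $b$} if $z_i(k)=z_{i'}(l)$ for some $i,i'$ and some $k\ne l$ with $|k|,|l|\le b$.

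\subsection{Distortion Criteria}

The distortion of an estimate $\hat G$ of the initial field, and the minimax distortion, are
\[
\mathcal D[\hat G,g]=\E\int_0^1|\hat G(x)-g(x,0)|^2dx,\qquad
R_{n,b}=\inf_{\hat G}\ \sup\ \mathcal D[\hat G,g].
\]
The supremum is over $g\in\mathcal G_b$ and over all sampling and noise distributions allowed below. The estimate may depend on the PDE and on the parameters $n,b,\lambda,\mu,\sigma$.

\subsection{Sampling Model}

Let $n,b\ge1$ be integers and let $\lambda,\mu>1$. The distances $X_i$ and the time intervals $N_i$ are two independent i.i.d.\ sequences with unknown distributions satisfying
\[
0<X_i\le\lambda/n,\qquad 0<N_i\le\mu/n,\qquad \E X_i=\E N_i=1/n.
\]
Put $S_i=X_1+\dots+X_i$, $T_i=N_1+\dots+N_i$, $S_0=T_0=0$ and $M=\max\{i:S_i\le1\}$. The readings are
\[
Y_i=g(S_i,T_i)+W_i,\qquad 1\le i\le M.
\]
In \cite{SK} the estimate is also given a duration $\bar T\in[T_M,T_{M+1})$, denoted there by $T_0$. We allow it to be any function of the spacings that lies in this interval. The quantity $R_{n,b}$ refers to that model, and $R^\circ_{n,b}$ is the minimax distortion when $\bar T$ is withheld. Thus $R_{n,b}\le R_{n,b}^\circ\le1$, and both are non-decreasing in $b$.

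\subsection{Measurement Noise Model}

The $W_i$ are i.i.d.\ and independent of the spacings. They have mean zero and variance at most $\sigma^2$, where $\sigma>0$, and their distribution is otherwise unknown.

All minimax lower bounds below use $\mathcal N(0,\sigma^2)$ noise and two standard facts. First, the total variation (TV) distance between $\mathcal N(y,\sigma^2I)$ and $\mathcal N(y',\sigma^2I)$ is at most $\|y-y'\|/\sigma$. Second, if the data under $g$ and $g'$ are at TV distance at most $1/2$, then every estimate satisfies
\begin{equation}\label{twopoint}
\max\{\mathcal D[\hat G,g],\mathcal D[\hat G,g']\}\ge\tfrac18\|g(\cdot,0)-g'(\cdot,0)\|^2 .
\end{equation}

\section{Field Estimation from the Obtained Samples}

\subsection{The Optimal Constant at a Fixed Bandwidth}

Let $\phi$ be a column vector of basis functions of $\mathcal V_b$, and write $g=\phi^Ta$. Define
\[
f(u)=\phi(u,u),\qquad Q=\int_0^1\phi(x,0)\phi(x,0)^Tdx .
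\]
Without resonance, the entries of $f$ are linearly independent on $[0,1]$. Let $K_g$ be the positive semidefinite operator on $L^2[0,1]$ with kernel
\[
K_g(u,v)=(\min\{u,v\}-uv)\big[(\lambda-1)g_x(u,u)g_x(v,v)+(\mu-1)g_t(u,u)g_t(v,v)\big].
\]
It describes the largest covariance that the sampling errors can produce. With operators acting entrywise on $f$, put
\[
\mathcal I_g=\int_0^1f\,\big[(\sigma^2I+K_g)^{-1}f\big]^Tdu,\qquad w_g=\mathcal I_g^{-1}(\sigma^2I+K_g)^{-1}f .
\]
These are the information matrix and the weights of generalized least squares. They satisfy
\begin{equation}\label{gls}
\int_0^1w_gf^Tdu=I,\qquad \int_0^1w_g\big[(\sigma^2I+K_g)w_g\big]^Tdu=\mathcal I_g^{-1}.
\end{equation}
The map $g\mapsto w_g$ is continuous in the supremum norm, because $K_g(u,v)$ is jointly continuous in $(g,u,v)$ and $\sigma^2w_g=\mathcal I_g^{-1}f-K_gw_g$. Hence the family $\{w_g:g\in\mathcal G_b\}$ is bounded and equicontinuous.

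Let $u_i=i/M$. For a weight $w$ and an index set $\mathcal J$, define
\[
\hat a(w,\mathcal J)=\Big(\sum_{i\in\mathcal J}w(u_i)\phi(u_i,u_i\bar T)^T\Big)^{-1}\sum_{i\in\mathcal J}w(u_i)Y_i ,
\]
taken to be zero if the matrix is singular. Let $\mathcal P$ consist of the multiples of $\lceil\sqrt M\rceil$ in $\{1,\dots,M\}$. The estimate has two stages.
\begin{enumerate}
\item Let $\tilde g$ be the element of $\mathcal G_b$ whose coefficient vector is nearest to $\hat a(f,\mathcal P)$.
\item Compute $\hat a=\hat a(w_{\tilde g},\mathcal P^c)$. Let $\hat G$ be the projection of $\phi(\cdot,0)^T\hat a$ on the unit ball of $L^2[0,1]$.
\end{enumerate}
This estimate uses $\bar T,\lambda,\mu$ and $\sigma$, but not $n$.

\begin{theorem}\label{thm:const}
Fix the PDE and $b,\lambda,\mu,\sigma$.

(a) If the PDE is resonant at bandwidth $b$, then $R_{n,b}\ge c>0$ for all $n$.

(b) Otherwise,
\[
\lim_{n\to\infty}nR_{n,b}=C_b:=\max_{g\in\mathcal G_b}\tr\big(Q\,\mathcal I_g^{-1}\big).
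\]
The two-stage estimate satisfies $n\mathcal D[\hat G,g]\le\tr(Q\mathcal I_g^{-1})+o(1)$, uniformly over $g\in\mathcal G_b$ and the unknown distributions.
\end{theorem}

\begin{proof}
(a) The difference of two resonant modes vanishes on the line $x=t$, but not identically at $t=0$. A multiple of its real or imaginary part gives $h\in\mathcal G_b$ with the same two properties. If $X_i=N_i=1/n$, the fields $\pm h$ produce the same data, and \eqref{twopoint} applies.

Random spacings do not remove the obstruction. We have $|h(S_i,T_i)|\le C|S_i-T_i|$, $\E\sum_{i\le2n}(S_i-T_i)^2\le C$ and $\mathbb P(M>2n)\to0$. So for a small fixed $\epsilon$ and all large $n$, \eqref{twopoint} applies to $\pm\epsilon h$ under any allowed spacing distributions.

(b) The lower bound is proved in Appendix A. In the upper bound, all error terms are uniform in $g$ and in the distributions. Define
\[
\mathcal E=\big\{|M/n-1|\le n^{-1/4},\ |T_M-1|\le2n^{-1/4}\big\}.
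\]
Hoeffding's inequality gives $\mathbb P(\mathcal E^c)=o(1/n)$. The squared error never exceeds $4$, so it suffices to work on $\mathcal E$. Put
\[
U_i=S_i-u_iS_M,\quad V_i=T_i-u_iT_M,\quad \eta=\max_{i\le M}(|U_i|+|V_i|),\quad \xi_i=g_x(u_i,u_i)U_i+g_t(u_i,u_i)V_i .
\]
On $\mathcal E$ we have $\eta\le2\max_{i\le2n}|S_i-i/n|+2\max_{i\le2n}|T_i-i/n|$. Doob's inequality therefore gives $\E[1_{\mathcal E}\eta^4]\le C/n^2$. Since $S_M=1+O(1/n)$ and $\bar T=T_M+O(1/n)$, Taylor's formula gives, on $\mathcal E$,
\begin{equation}\label{taylor}
g(S_i,T_i)-g(u_i,u_i\bar T)=\xi_i+O\big(n^{-1}+n^{-1/4}\eta+\eta^2\big).
\end{equation}
The remainder has mean square $o(1/n)$.

Let $\mathcal F$ be generated by $M$ and the two unordered lists $\{X_i\}_{i\le M}$ and $\{N_i\}_{i\le M}$. Then $\mathcal E\in\mathcal F$. Each event $\{M=i\}$ is symmetric in $X_1,\dots,X_i$, so given $\mathcal F$ the lists are ordered uniformly and independently. The formulas for sampling without replacement show that $U_i$ is conditionally centered and that
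\[
\E[U_iU_l\mid\mathcal F]=(\min\{u_i,u_l\}-u_iu_l)\,\frac{M}{M-1}\sum_{s\le M}(X_s-S_M/M)^2 .
\]
On $\mathcal E$,
\[
n\sum_{s\le M}(X_s-S_M/M)^2\le\lambda S_M-nS_M^2/M=\lambda-1+o(1).
\]
The same holds for $V_i$, with $\mu$ in place of $\lambda$. Thus, in the positive semidefinite order,
\begin{equation}\label{cov}
n\,\big(\E[\xi_i\xi_l\mid\mathcal F]\big)_{i,l}\preceq(1+o(1))\big(K_g(u_i,u_l)\big)_{i,l}\quad\text{on }\mathcal E.
\end{equation}

By equicontinuity, the matrices inverted in the two stages, divided by the sizes of their index sets, are $\int ff^T+o(1)$ and $I+o(1)$ on $\mathcal E$. Since $|\mathcal P|\asymp\sqrt n$, the first stage has mean squared error $O(n^{-1/2})$ there. Hence the bounded variable $\Delta=\|w_{\tilde g}-w_g\|_\infty$ tends to zero in probability, and $\E[1_{\mathcal E}\Delta^2\eta^2]=o(1/n)$ by the Cauchy--Schwarz inequality. With \eqref{taylor}, this gives
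\[
\hat a-a=(I+o(1))\Big[\frac1M\sum_{i\notin\mathcal P}w_{\tilde g}(u_i)W_i+\frac1M\sum_{i\le M}w_g(u_i)\xi_i\Big]+\varrho,\qquad \E[1_{\mathcal E}\|\varrho\|^2]=o(1/n).
\]
Given the spacings and the first stage, the $W_i$ with $i\notin\mathcal P$ are independent and centered. The two sums are therefore uncorrelated. Using \eqref{cov} and passing to integrals,
\[
n\E\big[1_{\mathcal E}(\hat a-a)^TQ(\hat a-a)\big]\le\tr\Big(Q\int_0^1\big[\sigma^2w_gw_g^T+w_g(K_gw_g)^T\big]du\Big)+o(1).
\]
By \eqref{gls}, the right side is $\tr(Q\mathcal I_g^{-1})+o(1)$. The final projection does not increase the error.
\end{proof}

\subsection{The Dependence on the Bandwidth}\label{sub:band}

Now consider equations of first order in time. After normalization, $p(z)=z$. Let $d=\deg q\ge2$ and write
\[
r_k=q(j2\pi k),\qquad z_k=r_k+j2\pi k=-\gamma(k)+j\theta(k),\qquad e_k(x,t)=e^{r_kt+j2\pi kx}.
\]
The damping $\gamma$ is an even real polynomial, and $\theta$ is an odd one. We assume that
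\begin{equation}\label{hyp}
\gamma(k)\ge0\ \text{ for all }k\in\mathbb Z,\qquad z_k\ne z_l\ \text{ for all integers }k\ne l.
\end{equation}
If the second condition fails, Theorem~\ref{thm:const}(a) and monotonicity give $R_{n,b}\asymp1$ from some bandwidth on. Every $g\in\mathcal G_b$ has the form $\sum_{|k|\le b}a_ke_k$ with $\|a\|\le1$.

For odd $d$, the polynomial $\theta$ has degree $d$ and $\deg\gamma\le d-1$. Also, $(k^d-l^d)/(k-l)$ is a positive definite form. Hence there is a $k_1$ such that
\begin{equation}\label{gap}
|\theta(k)-\theta(l)|\ge c\,|k-l|\,(k\vee l)^{d-1}\qquad\text{if }k\ne l\text{ and }k\vee l\ge k_1 .
\end{equation}
Call these pairs $(k,l)$ \emph{regular}. The growing gap allows high modes to be separated by short filters, which are constructed in Appendix B.

\begin{lemma}\label{lem:filter}
Let $d\ge3$ be odd and assume \eqref{hyp}. There are lengths $\tau_k\le1/2$ with $\tau_k\asymp\br k^{1-d}$, and functions $\psi_k\in C_c^\infty(0,\tau_k)$, $k\in\mathbb Z$, with the following properties.

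(i) The envelopes $\chi_k(u)=\psi_k(u)e^{j\theta(k)u}$ satisfy $|\chi_k^{(s)}|\le C\tau_k^{-1-s}$ for $s=0,1,2$.

(ii) With $\Psi_k(z)=\int\psi_k(u)e^{zu}du$, the matrix $A=(\Psi_k(z_l))_{k,l\in\mathbb Z}$ satisfies $\|A-I\|\le1/2$ on $\ell^2(\mathbb Z)$.
\end{lemma}

Let $A_b$ be the section of $A$ with $|k|,|l|\le b$, so that $\|A_b^{-1}\|\le2$. The estimate for odd $d$ is
\begin{equation}\label{oddest}
\beta_k=\frac1n\sum_{i\ge1}\psi_k(i/n)Y_i\quad(|k|\le b),\qquad \hat a=A_b^{-1}\beta,\qquad \hat G(x)=\sum_{|k|\le b}\hat a_ke^{j2\pi kx}.
\end{equation}
It is replaced by zero if $M<\lceil n/2\rceil$, or if $\rho:=b^{d+1}/n$ exceeds a small constant $\rho_0$. It uses $n$, but not $\bar T$.

For even $d$, the relevant constant is
\begin{equation}\label{kappa}
\kappa_d=4\max_{0\le y\le1}\Phi(y),\qquad \Phi(y)=\int_0^1\log\frac{y^d+x^d}{|y^d-x^d|}\,dx .
\end{equation}

\begin{theorem}\label{thm:band}
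Let $p(z)=z$ and $\deg q=d\ge2$, and assume \eqref{hyp}. The following hold for all $n,b\ge1$, with constants depending only on $q,\lambda,\mu,\sigma$.

(a) If $d$ is odd, then
\[
c\min\{1,b^{d+1}/n\}\le R^\circ_{n,b}\le C\min\{1,b^{d+1}/n\}.
\]
If $\gamma$ is not constant, the same bounds hold for $R_{n,b}$. If $\gamma$ is constant, then $R_{n,b}\ge c\,b^{d+1}/(n\log^52b)$ whenever $n\ge Cb^{2d-2}$.

(b) If $d$ is odd, $\gamma\equiv0$ and $b\ge C$, then the least squares estimate $\hat G_{\rm LS}$ of \cite{SK} satisfies
\[
\liminf_{n\to\infty}\ n\sup\mathcal D[\hat G_{\rm LS},g]\ge c\,b^{2d}.
\]

(c) If $d$ is even, then
\[
c\,b^{-C}\min\{1,e^{\kappa_db}/n\}\le R_{n,b}\le R^\circ_{n,b}\le C\,b^{C}\min\{1,e^{\kappa_db}/n\}.
\]
\end{theorem}

In particular, the optimal constant of Theorem~\ref{thm:const} is $C_b=b^{d+1+o(1)}$ for odd $d$, and $C_b=e^{\kappa_db+O(\log2b)}$ for even $d$.

\begin{proof}
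The lower bounds in (a) and (b) are proved in Appendix C, and part (c) in Appendix D. Here we prove the upper bound in (a).

We may assume $\rho\le\rho_0$, since the zero estimate has distortion at most one. Chebyshev's inequality gives $\mathbb P(M<\lceil n/2\rceil)\le C/n$. For the analysis, define $Y_i=g(S_i,T_i)+W_i$ for all $i\ge1$. It then suffices to prove
\[
\E\|\beta-A_ba\|^2\le C\rho .
\]
We bound the noise, the bias and the fluctuation due to the spacings in turn. All mode indices lie in $[-b,b]$.

\emph{Noise.} By Lemma~\ref{lem:filter}(i), its contribution is at most
\[
\sigma^2n^{-2}\sum_{k,i}|\psi_k(i/n)|^2\le C\sum_k(n\tau_k)^{-1}\le Cb^d/n.
\]

\emph{Bias.} Put $\zeta_l=\E\,e_l(X_1,N_1)$, so that $|\zeta_l|\le1$ and $\E Y_i=\sum_la_l\zeta_l^i$. The exponent $r_lN_1+j2\pi lX_1$ has mean $z_l/n$ and modulus at most $C\br l^d/n$. For small $\rho_0$ we can therefore write $\zeta_l=e^{\tilde z_l/n}$, where
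\begin{equation}\label{ztilde}
\Re\tilde z_l\le0,\qquad|\tilde z_l-z_l|\le C\br l^{2d}/n\le C\rho\br l^{d-1}.
\end{equation}
The function $\psi_k(u)e^{\tilde z_lu}$ has total variation at most $Cb^d$. Hence
\[
\frac1n\sum_{i\ge1}\psi_k(i/n)\zeta_l^i=\Psi_k(\tilde z_l)+O(\rho/b),
\]
and the errors form a matrix of norm $O(\rho)$. Two integrations by parts give
\[
|\Psi_k'(z)|\le C\tau_k\min\{1,(\tau_k|z-j\theta(k)|)^{-2}\}\qquad(\Re z\le0).
\]
Integrate this along the segment from $z_l$ to $\tilde z_l$. For a regular pair and small $\rho_0$, \eqref{gap} and \eqref{ztilde} give $|z-j\theta(k)|\ge c|k-l|(k\vee l)^{d-1}$ on the segment. For the other pairs, $|k-l|$ and $\tau_k\br l^{d-1}$ are bounded. In both cases
\[
|\Psi_k(\tilde z_l)-\Psi_k(z_l)|\le\frac{C\rho}{1+(k-l)^2}.
\]
This matrix also has norm $O(\rho)$. Thus $\|\E\beta-A_ba\|^2\le C\rho^2$.

\emph{Fluctuation.} Reveal the pairs $(X_s,N_s)$ one at a time. The noiseless part of $\beta_k$, minus its mean, is a sum of martingale differences $D_{k,s}$, $s\ge1$. They are given by
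\[
nD_{k,s}=\sum_ly_l\,\br l^{d-1}H_{kl},\qquad H_{kl}=\frac1n\sum_{i\ge s}\psi_k(i/n)\zeta_l^{i-s},
\]
where, suppressing the dependence on $s$,
\[
y_l=n\br l^{1-d}a_l\,e_l(S_{s-1},T_{s-1})\big(e_l(X_s,N_s)-\zeta_l\big),\qquad|y_l|\le C\br l|a_l| .
\]
Note that $D_{k,s}=0$ for $s\ge n\tau_k$. Let $\vartheta$ be the leading coefficient of $\theta$. We claim that
\begin{equation}\label{kernel}
e^{j\theta(k)s/n}\br l^{d-1}H_{kl}=\chi_k(s/n)\frac{1_{k\ne l}}{j\vartheta d\,(k-l)}+O\Big(\frac1{\tau_k}\Big[\frac1{1+(k-l)^2}+\frac1{\br l}\Big]\Big).
\end{equation}
For a pair that is not regular, this follows from $|H_{kl}|\le C$ and $\br l^{d-1}\le C/\tau_k$.

For a regular pair, put $\omega=\zeta_le^{-j\theta(k)/n}$ and $\Lambda=n(1-\omega)$. Then $|\omega|\le1$ and
\[
\Lambda=j(\theta(k)-\theta(l))+\gamma(l)+O\big(\rho(k\vee l)^{d-1}\big),\qquad\text{so}\qquad|\Lambda|\ge c|k-l|(k\vee l)^{d-1}.
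\]
Every finitely supported sequence $(x_i)$ satisfies
\[
(1-\omega)\sum_{i\ge s}x_i\omega^{i-s}=x_s+\omega\sum_{i\ge s}(x_{i+1}-x_i)\omega^{i-s}.
\]
Apply this twice, starting with $x_i=\chi_k(i/n)$. Lemma~\ref{lem:filter}(i) gives
\[
e^{j\theta(k)s/n}H_{kl}=\chi_k(s/n)/\Lambda+O\big(\tau_k^{-2}|\Lambda|^{-2}\big).
\]
The remainder, multiplied by $\br l^{d-1}$, is $O(\tau_k^{-1}(k-l)^{-2})$. So \eqref{kernel} will follow from
\[
\frac{\br l^{d-1}}{\Lambda}-\frac1{j\vartheta d\,(k-l)}=O\Big(\frac1{\br l}+\frac1{(k-l)^2}\Big).
\]
If $|k-l|\ge\br l/2$, both terms on the left are $O(1/\br l)$. Otherwise, Taylor's formula gives
\[
\Lambda=j\vartheta d\,|l|^{d-1}(k-l)+O\big((k-l)^2|l|^{d-2}+|l|^{d-1}\big),
\]
and the lower bound on $|\Lambda|$ yields the estimate. This proves \eqref{kernel}.

It follows that $|D_{k,s}|\le C(n\tau_k)^{-1}1_{s<n\tau_k}E_k$, where
\[
E_k=\Big|\sum_{l\ne k}\frac{y_l}{k-l}\Big|+\sum_l\frac{|y_l|}{1+(k-l)^2}+\sum_l|a_l| .
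\]
Hilbert's inequality \cite{HLP} states that the matrix $(1_{k\ne l}/(k-l))$ has norm at most $\pi$ on $\ell^2(\mathbb Z)$. Since $\|y\|\le Cb$ and $\sum_l|a_l|\le\sqrt{2b+1}$, we obtain $\sum_kE_k^2\le Cb^2$ for every realization of the spacings. Orthogonality of martingale differences now gives
\[
\sum_k\E\Big|\sum_sD_{k,s}\Big|^2\le Cb^2\sum_{s\ge1}\min\Big\{\frac{b^{d-1}}n,\frac1s\Big\}^2\le\frac{Cb^{d+1}}n .
\]
Adding the three contributions completes the proof.
\end{proof}

\section{Examples}

The following examples are consequences of the theorems. No simulations are reported.

\emph{Dispersion.} For the Airy equation $g_t=-g_{xxx}$, we have $\gamma\equiv0$, and $\theta(k)=2\pi k+(2\pi k)^3$ is strictly increasing. Hence $R^\circ_{n,b}\asymp\min\{1,b^4/n\}$, while the asymptotic constant of least squares is at least $cb^6$ for large $b$. Adding a term $\nu g_{xx}$ with $\nu>0$ leaves the minimax rate unchanged, and the rate then holds whether or not $\bar T$ is known.

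\emph{Diffusion.} For $g_t=\nu g_{xx}$, we have $\theta(k)=2\pi k$, so there is no resonance. Evaluating \eqref{kappa} gives
\[
\kappa_2=4\log\frac{1+y^2}{1-y^2}\approx4.82,\qquad\text{where }\arctan(1/y)=\operatorname{artanh}y,\quad y\approx0.734 .
\]
If $b$ grows with $n$, the minimax distortion decays as a power of $n$ exactly when $\limsup b/\log n<1/\kappa_2$. This threshold does not depend on $\nu>0$.

\emph{Resonance.} The equations $g_t=-g_x$ and $g_t=g_{xxx}/(4\pi^2)$ both satisfy the assumptions of \cite{SK}. Both have the solution $1-\cos2\pi(x-t)$, which vanishes on the mean path. By Theorem~\ref{thm:const}(a), neither admits an $O(1/n)$ bound for any $b\ge1$. Theorem~1 of \cite{SK} therefore needs the non-resonance hypothesis.

\section{Conclusions}

For the sampling model of \cite{SK}, non-resonance is necessary and sufficient for a distortion of $O(1/n)$, and the best asymptotic constant is $\max_g\tr(Q\mathcal I_g^{-1})$. For first order evolution equations satisfying \eqref{hyp}, this constant grows polynomially in the bandwidth when $d\ge3$ is odd, and exponentially when $d$ is even.

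Three questions are not settled here. They are the growth of $C_b$ when $m\ge2$, the exact power of $b$ for even $d$, and the exact order of $R_{n,b}$ when $d$ is odd, the damping is constant and $\bar T$ is revealed.

\section*{Appendix A}

This appendix proves the lower bound in Theorem~\ref{thm:const}(b). Fix $g$ in the interior of $\mathcal G_b$, and fix $0<\epsilon<1$. Let $nX_i$ and $nN_i$ have mean one and take values in $\{\epsilon,\lambda\}$ and $\{\epsilon,\mu\}$ respectively. Their variances are $(1-\epsilon)(\lambda-1)$ and $(1-\epsilon)(\mu-1)$. Take $\bar T=T_M$, and reveal $\mathcal F$ to the estimate.

Consider the fields $g+n^{-1/2}\phi^Th$ with $\|h\|\le H$. They lie in $\mathcal G_b$ for large $n$. The data are equivalent to $\mathcal F$ together with $Z_i=Y_i-g(u_iS_M,u_iT_M)$, $i\le M$. As in \eqref{taylor},
\[
Z_i=n^{-1/2}f(u_i)^Th+\xi_i+W_i+o_P(n^{-1/2}),
\]
uniformly in $i$ and $h$, where $\xi_i$ is formed from the fixed field $g$.

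We use the invariance principle for sampling without replacement (\cite{Rosen}; see \cite[Theorem 24.1]{Bill}). It concerns lists of $M$ numbers with sum zero, sum of squares one, and largest modulus tending to zero. The partial sums of a uniformly random ordering, placed at the times $i/M$, converge in law to a standard Brownian bridge.

A list with two possible values is determined up to order by its length and its sum. It follows that, uniformly on $\mathcal E$,
\[
n\sum_{i\le M}(X_i-S_M/M)^2\to(1-\epsilon)(\lambda-1),
\]
and similarly for the $N_i$. Apply the principle to both lists conditionally on $\mathcal F$, which has finitely many values, and realize the weak convergence by a coupling. We obtain a centered Gaussian process $\Xi$ with covariance $(1-\epsilon)K_g$, independent of $\mathcal F$ and of the noise, such that $\max_i|\sqrt n\,\xi_i-\Xi(u_i)|\to0$ in probability. Define
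\[
Z_i'=n^{-1/2}\big(f(u_i)^Th+\Xi(u_i)\big)+W_i .
\]
Given the spacings and $\Xi$, both $Z$ and $Z'$ are Gaussian with covariance $\sigma^2I$. Their means are at distance $o_P(1)$. Hence the TV distance between $(\mathcal F,Z)$ and $(\mathcal F,Z')$ tends to zero, uniformly in $\|h\|\le H$.

Given $\mathcal F$, the vector $Z'$ follows a Gaussian linear model in $h$. If $F$ is the matrix with rows $f(u_i)^T$, its information matrix is
\[
\frac1nF^T\Big(\sigma^2I+\frac{1-\epsilon}n\big(K_g(u_i,u_l)\big)_{i,l}\Big)^{-1}F .
\]
The step function versions of $f$ and $K_g$ converge uniformly. So on $\mathcal E$ this matrix converges to $\mathcal I_g^\epsilon$, defined as $\mathcal I_g$ with $(1-\epsilon)K_g$ in place of $K_g$.

Projecting an estimate on the span of $\phi(\cdot,0)$ does not increase its error. We may therefore write $n$ times its squared error as $(\hat h-h)^TQ(\hat h-h)$. Truncate this loss at a level $L$, and give $h$ the prior $\mathcal N(0,s^2I)$. In the model $Z'$ the posterior is Gaussian. By Anderson's lemma \cite{LeCam}, its mean minimizes the posterior expectation of the truncated loss. Transferring this bounded loss back to $Z$ gives
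\[
\liminf_{n\to\infty}nR_{n,b}\ge\E\min\{L,v^TQv\}-L\,\mathbb P(\|h\|>H),\qquad v\sim\mathcal N\big(0,(\mathcal I_g^\epsilon+s^{-2}I)^{-1}\big).
\]
Let $H\to\infty$, $s\to\infty$, $L\to\infty$ and $\epsilon\to0$, in that order. The right side tends to $\tr(Q\mathcal I_g^{-1})$. This is continuous in $g$, and the interior of $\mathcal G_b$ is dense in $\mathcal G_b$, so the lower bound $C_b$ follows.

\section*{Appendix B}

This appendix proves Lemma~\ref{lem:filter}. Fix $\chi\in C_c^\infty(0,1)$ with integral one, and constants $L\ge1$ and $k_0\ge k_1$ to be chosen. For $|k|>k_0$, put
\[
\tau_k=L|k|^{1-d},\qquad\psi_k(u)=\tau_k^{-1}\chi(u/\tau_k)e^{-z_ku}.
\]
Then $\Psi_k(z_k)=1$. Since $\gamma\ge0$ on $\mathbb Z$ and $\deg\gamma\le d-1$,
\[
\tau_k(\gamma(k)-\gamma(l))\le CL\min\{1,|k-l|/|k|\}.
\]
For $l\ne k$, two integrations by parts and \eqref{gap} now give
\[
|\Psi_k(z_l)|\le\frac{C\big(1+e^{CL}1_{|k-l|>k_0/L}\big)}{L^2(k-l)^2},
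\]
with $C$ independent of $L$ and $k_0$. Choose $L$ large and then $k_0$ large, so that the sum of the right side over $k-l\ne0$ is at most $1/4$, and so that $\tau_k\le1/4$. By Young's inequality, the rows $|k|>k_0$ of $A-I$ define an operator of norm at most $1/4$.

For the remaining rows, consider the sequences $(\int\psi(u)e^{z_lu}du)_{l\in\mathbb Z}$ with $\psi\in C_c^\infty(0,1/2)$. They belong to $\ell^2$, by integration by parts. We show that they are dense.

Suppose that $v\in\ell^2$ satisfies $\sum_lv_l\int\psi(u)e^{z_lu}du=0$ for every such $\psi$. Following the idea of \cite{Haraux}, remove the low modes with the multiplier
\[
\Pi(z)=\prod_{|l|\le k_0}(e^{hz}-e^{hz_l}),\qquad0<h<\frac1{8k_0+4}.
\]
The $z_l$ are distinct, so all but countably many $h$ give $\Pi(z_l)\ne0$ for every $|l|>k_0$. Fix such an $h$. For $|k|>k_0$, the product $\Pi\Psi_k$ is the transform of a combination of translates of $\psi_k$, all supported in $(0,1/2)$. The sequence $v'_l=\Pi(z_l)v_l$ therefore satisfies $(Av')_k=0$ for $|k|>k_0$. It lies in $\ell^2$ and vanishes for $|l|\le k_0$. Hence $\|v'\|\le\|v'\|/4$, so $v'=0$. Thus $v$ is finitely supported, and linear independence of the functions $e^{z_lu}$ gives $v=0$.

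By this density, for $|k|\le k_0$ we can take $\tau_k=1/2$ and choose $\psi_k$ so that these rows of $A-I$ have Hilbert--Schmidt norm at most $1/4$. This proves (ii). Property (i) holds for $|k|>k_0$ because $\tau_k\gamma(k)$ is bounded, and the other indices are finite in number.

\section*{Appendix C}

This appendix proves the lower bounds in Theorem~\ref{thm:band}(a) and (b). Throughout, $d$ is odd and $X_i=1/n$, so that $M=n$. When a duration is revealed, it is $\bar T=T_n$.

\emph{Preliminaries.} Applying \eqref{twopoint} to the fields $\pm cn^{-1/2}\Re e_1$ gives $R_{n,b}\ge c/n$. This proves (a) for bounded $b$. By monotonicity in $b$, we may now assume that $b$ is large and $b^{d+1}\le n$.

Put $k_*=\lfloor b/2\rfloor$, and consider wave packets
\[
g=\Re\sum_{|l|<k_*}c_le_{k_*+l},\qquad\sum_l|c_l|\le1 .
\]
Both $g$ and $g^\delta(x,t)=g(x,t+\delta)$ lie in $\mathcal G_b$ for $\delta\ge0$. Since $\deg\gamma\le d-1$,
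\[
r_{k_*+l}=r_{k_*}+j2\pi vl+O(l^2b^{d-2})
\]
for a real $v=O(b^{d-1})$. Hence, for $0\le t\le b^{1-d}$,
\begin{equation}\label{packet}
|g_t(x,t)|\le Cb^d\Big|\sum_lc_le^{j2\pi l(x+vt)}\Big|+Cb^{d-1}\sum_ll^2|c_l| .
\end{equation}
If $\gamma$ is constant, this holds for $|t|\le b^{1-d}$.

Let $nN_i$ have a fixed density with mean one whose square root lies in $C_c^\infty(0,\mu)$. Shifting this density by $s$ moves it by at most $C|s|$ in Hellinger distance. Put $\ell=\lfloor c_1nb^{1-d}\rfloor$, with $c_1$ a small constant. For large $b$ we have $\ell\asymp nb^{1-d}$.

\emph{The sensor without a clock.} Choose a smooth, non-negative, $1$-periodic function $\varphi\not\equiv0$ that vanishes on $[-1/4,1/4]$ and has $\sum_l|\hat\varphi(l)|\le1$. Take $c_l=\hat\varphi(l)$, so that $c_0>0$. The omitted Fourier coefficients have absolute sum $O(1/b)$. For small $c_1$, \eqref{packet} therefore gives
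\begin{equation}\label{quiet}
|g_t(x,t)|\le Cb^{d-1}\qquad\text{for }0\le x\le\ell/n,\quad0\le t\le(\mu+1)\ell/n .
\end{equation}
In words, the packet has not yet reached the sensor.

Let $\delta=\epsilon\sqrt\ell/n$, with $\epsilon$ a small constant. Define $N'_i=N_i+\delta/\ell$ for $i\le\ell$ and $N'_i=N_i$ otherwise, with partial sums $T_i'$. We compare the data from three pairs of a field and a sequence of intervals: $(g,N)$, $(g,N')$ and $(g^\delta,N)$. The middle pair serves only for comparison.

Squared Hellinger distance is subadditive over independent coordinates. So the first two are at TV distance at most $C\sqrt\ell\,(n\delta/\ell)=C\epsilon$.

In the last two, the noiseless readings agree for $i\ge\ell$, because then $T_i'=T_i+\delta$. For $i<\ell$ they differ by at most $C\delta b^{d-1}$, by \eqref{quiet}. Their TV distance is thus at most $C\sqrt\ell\,\delta b^{d-1}\le C\epsilon$.

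On the other hand, $|r_{k_*}|\asymp b^d$ and $|r_{k_*}|\delta\le C\epsilon$. Hence
\[
\|g^\delta(\cdot,0)-g(\cdot,0)\|^2\ge\tfrac12c_0^2|e^{r_{k_*}\delta}-1|^2\ge c\,b^{2d}\delta^2\ge c\,\epsilon^2b^{d+1}/n .
\]
Now \eqref{twopoint} gives the lower bound on $R^\circ_{n,b}$.

\emph{Known duration and non-constant damping.} Modify $N'$ further by setting $N'_i=N_i-\delta/\ell$ for $n-\ell<i\le n$. Then $T_n'=T_n$, so the revealed durations agree in the second comparison. The first TV distance is still at most $C\epsilon$.

The new discrepancies concern only the last $\ell$ readings. These occur at times $t\ge c$, because $nN_i$ is bounded below. Since $\gamma(k)\ge ck^2$ for large $|k|$, at such times $|g_t|\le\sup_k|r_k|e^{-c\gamma(k)}\le C$. The second TV distance is again at most $C\epsilon$, and the lower bound holds for $R_{n,b}$.

\emph{Known duration and constant damping.} Keep this modified $N'$, but use a packet that is small at both ends of the path. Let $J=\lceil\log b\rceil$. Choose $c_0,\dots,c_{2J}$ with $\sum|c_l|=1$ so that both
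\[
\sum_lc_le^{j2\pi ly}\qquad\text{and}\qquad\sum_lc_le^{r_{k_*+l}}e^{j2\pi ly}
\]
have a zero of order at least $J$ at $y=0$. This is possible because it imposes $2J$ homogeneous linear conditions. For $|y|\le1/(4\pi e^2)$, Taylor's formula bounds both sums by $(4\pi J|y|)^J/J!\le e^{-J}\le1/b$.

Apply \eqref{packet} to $g$ and to $g(\cdot,\cdot+1)$. For a small constant $c_2$ and $\iota\in\{0,1\}$,
\[
|g_t(x,t)|\le CJ^2b^{d-1}\qquad\text{if }|x-\iota|\le c_2,\quad|t-\iota|\le c_2b^{1-d}.
\]
If $n\ge Cb^{2d-2}$, then $|T_n-1|\le c_2b^{1-d}/2$ with probability at least $3/4$. On this event, for small $c_1$, all the discrepancies occur in these two regions.

Take $\delta=\epsilon\sqrt\ell/(nJ^2)$. The total TV distance is at most $1/4+C\epsilon$. Since $\sum|c_l|^2\ge1/(2J+1)$, the squared distance between the initial fields is at least $cb^{2d}\delta^2/J\ge c\epsilon^2b^{d+1}/(nJ^5)$. This finishes the proof of (a).

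\emph{Least squares.} Let $\gamma\equiv0$ and $W_i=0$, and let $v_N>0$ be the variance of $nN_i$. Take $g=\Re e_b$, and put $\omega=\Im r_b$, so that $|\omega|\asymp b^d$. The estimate of \cite{SK} solves
\[
\big(\Gamma_n(\hat a-a)\big)_k=\frac1n\sum_{i\le n}\overline{e_k(u_i,u_iT_n)}\,\big[g(u_i,T_i)-g(u_i,u_iT_n)\big],
\]
where $\Gamma_n$ is the normalized Gram matrix of the modes on the grid. In probability, $\Gamma_n$ tends to the invertible matrix $\Gamma$ with entries $\int_0^1e^{j(\theta(l)-\theta(k))u}du$. By \eqref{gap}, these entries are $O(1/(1+(k-l)^2))$. Hence $\|\Gamma\|\le C$, uniformly in $b$.

Multiply the equation with $k=b$ by $\sqrt n$. By Donsker's theorem, the imaginary part of its right side converges in law to
\[
\omega\sqrt{v_N}\int_0^1\sin^2(\theta(b)u)\,\mathbb B(u)\,du,
\]
where $\mathbb B$ is a Brownian bridge. As $b\to\infty$, the variance of the integral tends to $\frac14\operatorname{Var}\int_0^1\mathbb B=\frac1{48}$. For large $b$, Fatou's lemma gives $\liminf_nn\E\|\hat a-a\|^2\ge c\omega^2\ge cb^{2d}$. This proves (b).

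\section*{Appendix D}

This appendix proves Theorem~\ref{thm:band}(c). For even $d$, the polynomial $\gamma$ has degree $d$ and leading coefficient $\gamma_d>0$, while $\deg\theta\le d-1$. Both bounds are governed by the products
\[
P_k=\prod_{|l|\le b,\ l\ne k}\frac{|1-\bar z_l-z_k|}{|z_k-z_l|},\qquad P=\max_{|k|\le b}P_k .
\]

\emph{The size of $P$.} Suppose that $|l|\ne|k|$ and that $k\vee l$ exceeds a fixed constant. Since $\gamma$ is even and $|k^d-l^d|\ge\big||k|-|l|\big|(k\vee l)^{d-1}$,
\begin{align*}
\log|1-\bar z_l-z_k|&=\log\big(\gamma_d(k^d+l^d)\big)+O\big((k\vee l)^{-2}\big),\\
\log|z_k-z_l|&=\log\big(\gamma_d|k^d-l^d|\big)+O\big((|k|-|l|)^{-2}\big).
\end{align*}
The errors have a bounded sum over $l$. The finitely many small pairs contribute $O(1)$ to $\log P_k$. The factor $l=-k$ contributes $O(\log2b)$, because \eqref{hyp} forces $|\theta(k)|\ge c$ for $k\ne0$. Therefore
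\[
\log P_k=\sum_{|l|\le b,\ |l|\ne|k|}\log\frac{k^d+l^d}{|k^d-l^d|}+O(\log2b)=2b\,\Phi(|k|/b)+O(\log2b).
\]
The last step compares the sum with an integral. As a function of $|l|$, the summand is monotone on each side of $|k|$. Its values at $|k|\pm1$, and its integral between these points, are $O(\log2b)$.

With $F(x)=\log((1+x^d)/|1-x^d|)$, we have $\Phi(y)=y\int_0^{1/y}F$. So $\Phi$ is continuous on $[0,1]$ and smooth on $(0,1)$, with $\Phi(0)=0$ and $\Phi'(y)\to-\infty$ as $y\uparrow1$. Its maximum is thus interior, and some point $k/b$ attains it to within $O(1/b)$. Consequently,
\begin{equation}\label{Psize}
\log P^2=\kappa_db+O(\log2b).
\end{equation}

\emph{Upper bound.} Put $\alpha_l=1-\bar z_l$ and $t_l=c\br l^{-3/2}$, with $c$ chosen so that $\sum_{l\in\mathbb Z}t_l\le1/2$. Define
\[
m_l(z)=\int_0^{t_l}e^{(z-\alpha_l)u}du=\frac{1-e^{(z-\alpha_l)t_l}}{\alpha_l-z},\qquad\Omega_k(z)=m_k(z)\prod_{|l|\le b,\ l\ne k}(z-z_l)m_l(z).
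\]
Each factor $(z-z_l)m_l(z)=(\alpha_l-z_l)m_l(z)-1+e^{(z-\alpha_l)t_l}$ is the transform of a finite measure on $[0,t_l]$. Hence $\Omega_k(z)=\int\omega_k(u)e^{zu}du$ for a bounded function $\omega_k$ supported in $[0,1/2]$.

For $\Re z\le0$, we have $|e^{(z-\alpha_l)t_l}|\le e^{-(1+\gamma(l))t_l}<1$, and these bounds are summable over $l\in\mathbb Z$. So $\prod_{|l|\le b}|1-e^{(z-\alpha_l)t_l}|\asymp1$ in that half plane. On the imaginary axis $|z-z_l|\le|\alpha_l-z|$, and therefore $|\Omega_k(z)|\le C/|\alpha_k-z|$. Plancherel's theorem gives $\|\omega_k\|\le C$.

Also, $\Omega_k(z_l)=0$ for $l\ne k$, $|l|\le b$, and $|\Omega_k(z_k)|\ge c/(b^dP_k)$. The functions $\psi_k=\omega_k/\Omega_k(z_k)$ thus satisfy
\[
\int_0^{1/2}\psi_k(u)g(u,u)\,du=a_k,\qquad\|\psi_k\|\le Cb^dP .
\]
Use the estimate
\[
\hat a_k=\sum_{i\le\lceil n/2\rceil}Y_i\int_{(i-1)/n}^{i/n}\psi_k(u)\,du,
\]
replaced by zero on the event $M<\lceil n/2\rceil$, which has probability $O(1/n)$. We have $|\nabla g|\le Cb^{d+1/2}$. For $u\le1/2$, the point $(S_{\lceil nu\rceil},T_{\lceil nu\rceil})$ is at mean squared distance $O(1/n)$ from $(u,u)$. By the Cauchy--Schwarz inequality, each coefficient has mean squared error at most $C\|\psi_k\|^2(b^{2d+1}+\sigma^2)/n+C/n$. Summing over $k$ gives
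\[
R^\circ_{n,b}\le Cb^{4d+2}P^2/n .
\]
Together with \eqref{Psize} and $R^\circ_{n,b}\le1$, this is the upper bound.

\emph{Lower bound.} Choose $k$ with $P_k=P$, and expand in partial fractions:
\[
\frac1{s-z_k}\prod_{|l|\le b,\ l\ne k}\frac{s-1+\bar z_l}{s-z_l}=\sum_{|l|\le b}\frac{v_l}{s-z_l},\qquad|v_k|=P .
\]
This is the Laplace transform of $\sum_lv_le^{z_lu}$. Every factor of the product has modulus one on the line $\Re s=1/2$. Plancherel's theorem therefore gives
\[
\int_0^\infty\Big|\sum_lv_le^{z_lu}\Big|^2e^{-u}du=\frac1{1+2\gamma(k)}\le1 .
\]
Either the real or the imaginary part of $\sum_lv_le_l/\|v\|$ is then a field $h\in\mathcal V_b$ with
\[
\|h(\cdot,0)\|^2\ge\tfrac12,\qquad|h|\le\sqrt{2b+1},\qquad\int_0^1h(u,u)^2du\le e/P^2 .
\]
The derivative of $h(u,u)$ is at most $Cb^{d+1/2}$ in modulus, so
\[
\sum_{i\le n}h(i/n,i/n)^2\le Cn/P^2+Cb^{2d+1}/n .
\]
Take $X_i=N_i=1/n$ and $\bar T=1$, and let $\epsilon^2=c\,b^{-2d-1}\min\{1,P^2/n\}$ with $c$ small. The fields $\pm\epsilon h$ lie in $\mathcal G_b$, and their data are at TV distance at most $1/2$. By \eqref{twopoint}, $R_{n,b}\ge\epsilon^2/4$. Equation \eqref{Psize} completes the proof.

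\end{document}
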